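\documentclass[times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QX}{\QQ\langle X\rangle}
\newcommand{\NP}{\textup{\textsf{NP}}}
\newcommand{\PP}{\textup{\textsf{P}}}
\newcommand{\SCR}{\mathrm{SCR}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{frontmatter}

\title{Short proofs of ideal membership for fixed generators:\\ a dichotomy over the rationals}
\author{Claude}
\date{Autonomous unpublished manuscript}

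\begin{abstract}
A cofactor representation proves that a polynomial lies in an ideal, and its number of terms is the length of that proof.
Hofstadler and Verron showed that it is \NP-complete to decide, over $\QQ$, whether a representation with at most $N$ terms exists, when $N$ is written in unary and the generators belong to the input.
We determine the complexity of this problem for every fixed finite set of nonzero generators over $\QQ$, with $N$ and all exponents written in unary.

In a free algebra on at least two indeterminates, the problem is in \PP{} if every generator is a single term, and \NP-complete otherwise.
In a commutative polynomial ring, it is in \PP{} if there are a polynomial $g$ and a binomial $b$ such that every generator equals $g$ or $gb$ up to a scalar and a Laurent monomial, and \NP-complete otherwise.
Under the Exponential Time Hypothesis, every hard case needs time exponential in $N$.
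Unless $\PP=\NP$, no hard noncommutative case has a polynomial-time approximation scheme.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Many statements about matrices and linear operators can be proved by showing that a noncommutative polynomial $f$ lies in the ideal generated by polynomials $f_1,\dots,f_r$.
The generators encode the assumptions, $f$ encodes the claim, and an identity $f=\sum_j c_j a_j f_{i_j} b_j$ with scalars $c_j$ and monomials $a_j,b_j$ is a proof.
Such an identity is called a cofactor representation, and the number of its summands is its weight.

Hofstadler and Verron~\cite[Thm.~3.10]{HV24} proved that deciding whether there is a representation of weight at most $N$ is \NP-complete over $\QQ$, for $N$ in unary.
Their reduction stores an arbitrary matrix in the generators, so that the numbers of generators and of indeterminates grow with the instance.
In applications, the assumptions are often a short fixed list, such as the Penrose equations, and only the claim varies.
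Their theorem leaves open whether shortest proofs from any particular list of assumptions are hard to find.

In this work, we settle this question for all finite sets of generators over $\QQ$.
\begin{enumerate}
\item In a free algebra on at least two indeterminates, the problem is \NP-complete as soon as one generator has more than one term, and it is in \PP{} otherwise (Theorem~\ref{thm:free}).
Hardness holds for inputs with small integer coefficients.
It also holds for approximation within some factor greater than $1$ that depends on the generators.
\item In a commutative polynomial ring, with exponents in unary, the problem is in \PP{} if, up to scalars and Laurent monomials, the generators are among $g$ and $gb$ for some polynomial $g$ and some binomial $b$.
It is \NP-complete in all other cases (Theorem~\ref{thm:comm}).
This also covers the free algebra on one indeterminate.
\end{enumerate}
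In every hard case, the Exponential Time Hypothesis (ETH) excludes running time $2^{o(N)}$ times a polynomial in the size of $f$.
In the commutative setting, this matches a simple upper bound (Proposition~\ref{prop:upper}).

The difficulty in both theorems is that we cannot choose the generators.
A gadget built from some of them must survive all shortcuts offered by the others, even if they generate the unit ideal or an ideal with undecidable membership problem.
In the free algebra, we achieve this by inspecting only a few coefficients of $f$.
In the commutative case, we pass to a dual linear code and construct exponentially many codewords of minimal support.

Individual hard generating sets are implicit in earlier work.
For $\{x-y\}\subseteq\QQ\langle x,y\rangle$, the problem contains the Steiner tree problem in hypercubes~\cite{FG82}, and for $\{x-1,y-1\}\subseteq\QQ[x,y]$, it contains the rectilinear Steiner tree problem~\cite{GJ77}.
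There are also specially constructed finite group presentations with \NP-complete word problem~\cite{SBR02} or bounded word problem~\cite[Prop.~1.1]{Iva16}.
We know of no earlier classification of all generating sets.
Our noncommutative gadget generalizes the reduction from vertex cover to parsimony problems of Day, Johnson and Sankoff~\cite{DJS86}.
Our commutative reduction passes through the task of covering a subspace by few given vectors, studied as Space Cover in~\cite{FGLS17}.
It is close in spirit to Hlin\v en\'y's hardness results for rational spikes~\cite{Hli07}, and it uses the series connection of matroids~\cite[Sec.~7.1]{Oxl11}.

\section{Preliminaries}

\subsection{Cofactor representations}

We work in the free algebra $\QX$ or in the commutative ring $\QQ[X]$, where $X=\{x_1,\dots,x_k\}$.
A \emph{term} is a monomial times a nonzero scalar, and a \emph{binomial} has exactly two terms.
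The set of monomials of $f$ is $\supp(f)$.
A polynomial is encoded as the list of its terms, with coefficients in binary and monomials written out letter by letter.
We write $|f|$ for the length of this encoding.

Fix a set $F=\{f_1,\dots,f_r\}$ of nonzero polynomials.
Let $d$ be their largest degree and $t$ their largest number of terms.
A \emph{multiple} is a polynomial $af_ib$ with monomials $a,b$.
The least weight of a cofactor representation of $f$ is
\[
 w_F(f)=\min\{|T| : T \text{ is a set of multiples with } f\in\spn_\QQ T\},
\]
where $w_F(f)=\infty$ if $f\notin(F)$.

\begin{problem}[Sparse cofactor representation for fixed generators, $\SCR(F)$]${}$\\
\textsc{Input}: a polynomial $f$ and a natural number $N$ in unary\\
\textsc{Output}: whether $w_F(f)\le N$.
\end{problem}

All implied constants may depend on $X$ and $F$.
The following lemma and membership in \NP{} are essentially from~\cite[Sec.~3]{HV24}.

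\begin{lemma}\label{lem:order}
A smallest set $T$ of multiples with $f\in\spn T$ can be ordered so that each element shares a monomial with $f$ or with an earlier element.
In particular, its elements have degree at most $\deg(f)+d|T|$.
\end{lemma}

\begin{proof}
The set $T$ is linearly independent, and $f=\sum_{p\in T}c_pp$ with all $c_p\ne0$.
Let $T'\subseteq T$ be a maximal subset that can be ordered in this way.
The two sides of $f-\sum_{p\in T'}c_pp=\sum_{p\in T\setminus T'}c_pp$ have disjoint supports.
So both vanish, and $T'=T$.
\end{proof}

\begin{proposition}\label{prop:upper}
The problem $\SCR(F)$ is in \NP.
For $F\subseteq\QQ[X]$, it can be solved in time $2^{O(N)}|f|^{O(1)}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:order}, we can guess $T$ in polynomial time, and we test $f\in\spn T$ by Gaussian elimination.
In $\QQ[X]$, each monomial occurs in at most $rt$ multiples.
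Starting from $\supp(f)$, visit the monomials found so far one at a time, and branch on which of the multiples containing the current monomial belong to $T$.
By Lemma~\ref{lem:order}, a smallest $T$ with $|T|\le N$ is found after at most $tN$ visits.
Thus $2^{rt^2N}$ branches suffice.
\end{proof}

\subsection{Hard problems}\label{sec:hard}

The ETH asserts that, for some $c>0$, $3$-SAT on $n$ variables cannot be solved in time $O(2^{cn})$.
We use the following known results.
\begin{itemize}
\item Vertex cover on graphs of maximum degree at most $3$ is \NP-complete~\cite{GJS76}.
Unless $\PP=\NP$, it cannot be approximated in polynomial time within some constant factor greater than $1$~\cite{AK00}.
Under ETH, it cannot be solved in time $2^{o(n)}$ on $n$ vertices~\cite{JS99,IPZ01}.
\item In \emph{positive 1-in-3-SAT}, one is given triples of Boolean variables and asks for an assignment that makes exactly one entry of each triple true.
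This problem is \NP-complete~\cite{Sch78}.
The reduction from $3$-SAT has linear size, so by the sparsification lemma~\cite{IPZ01}, ETH excludes time $2^{o(n)}$ on $n$ variables.
\end{itemize}

\section{Complexity in the free algebra}

\begin{theorem}\label{thm:free}
Let $|X|\ge2$ and let $F\subseteq\QX$ be a finite set of nonzero polynomials.
If $F$ consists of terms, then $\SCR(F)$ is in \PP.
Otherwise, the following statements hold.
\begin{enumerate}
\item $\SCR(F)$ is \NP-complete, even if $f$ has integer coefficients of absolute value $O(N)$.
\item Under ETH, $\SCR(F)$ cannot be solved in time $2^{o(N)}|f|^{O(1)}$.
\item There is $\eta>0$ such that, unless $\PP=\NP$, no polynomial-time algorithm computes, from $f$ and one of its representations, a representation of weight at most $(1+\eta)w_F(f)$.
\end{enumerate}
\end{theorem}

If $F$ consists of terms, then so does the set of multiples.
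In that case, $w_F(f)=|\supp(f)|$ if every monomial of $f$ has the monomial of a generator as a factor, and $w_F(f)=\infty$ otherwise.
For the rest of this section, we therefore assume $t\ge2$.
After rescaling a generator, $F$ contains
\[
 g=c_0m_0+\dots+c_{t-1}m_{t-1}
\]
with distinct words $m_i$, nonzero scalars $c_i$, and $c_0=1$.

\subsection{Separating the occurrences of a generator}

Choose distinct $x,y\in X$ and put $s=x^dy^{d+1}x^d$.
For $p\in\{0,\dots,t-1\}^n$, define the word
\[
 [p]=m_{p_1}\,s\,m_{p_2}\,s\cdots s\,m_{p_n}.
\]

\begin{lemma}\label{lem:separate}
The words $[p]$ are pairwise distinct.
If $p$ and $p'$ differ in at least two coordinates, then no multiple contains both $[p]$ and $[p']$.
\end{lemma}

\begin{proof}
If $p$ and $p'$ differ in exactly one coordinate, then $[p]\ne[p']$ by cancellation.
So let $u<v$ be the first and last coordinates in which they differ.

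For $i\ne j$, the words $m_is$ and $m_js$ differ within their first $\min\{|m_i|,|m_j|\}+d+1$ letters.
This is clear if $|m_i|=|m_j|$.
If $|m_i|<|m_j|$, then the letter in position $|m_i|+d+1$ is $y$ in the first word and $x$ in the second.
Hence a common prefix of $[p]$ and $[p']$ ends, in $[p]$, before the block $y^{d+1}$ of the copy of $s$ following $m_{p_u}$.
By symmetry, a common suffix starts after the block $y^{d+1}$ of the copy of $s$ preceding $m_{p_v}$.
Thus $[p]=amb$ and $[p']=am'b$ imply $|m|>d$, which proves both assertions.
\end{proof}

\subsection{Encoding vertex covers}

Let $H$ be a graph with all degrees between $1$ and $3$.
Replace each edge by a path with two new \emph{inner} vertices, and call the result $G=(V,E)$, with $V=\{1,\dots,n\}$.
As observed by Poljak~\cite{Pol74}, the vertex cover numbers satisfy
\begin{equation}\label{eq:poljak}
 \tau(G)=\tau(H)+|E(H)|.
\end{equation}
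Indeed, a cover of $H$ extends to one of $G$ by one inner vertex per path.
Conversely, whenever a cover of $G$ uses both inner vertices of a path, we can replace one of them by its original neighbor.
Deleting the inner vertices then leaves a cover of $H$.

The line graph of $G$ has maximum degree at most $3$.
So we can greedily compute a coloring $\chi\colon E\to\{1,\dots,22\}$ in which distinct edges at distance at most $3$ in the line graph have distinct colors.

Let $\Theta$ consist of $0$, $1$ and all products of at most nine numbers $-c/c'$, where $c,c'$ are nonzero coefficients of generators.
Put
\[
 \Omega=\{c_1\theta+c_1\theta'+c_1^2\theta'' : \theta,\theta',\theta''\in\Theta\}.
\]
This set is finite.
Fix a positive integer $\lambda$ that is not a root of any nonzero polynomial of degree at most $22$ with coefficients in $\Omega$.
It depends only on $F$.

For an edge $e=\{u,v\}$ with $u<v$, let $[i,j]_e$ be the word $[p]$ with $p_u=i$, $p_v=j$ and all other coordinates $0$.
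We set
\[
 h_e=\sum_{i,j=0}^{t-1}c_ic_j\,[i,j]_e,\qquad f_G=\sum_{e\in E}\lambda^{\chi(e)}h_e .
\]

\begin{proposition}\label{prop:cover}
We have $w_F(f_G)=(t-1)|E|+\tau(G)$.
Moreover, vertex covers of $G$ of size at most $\nu$ and representations of $f_G$ of weight at most $(t-1)|E|+\nu$ can be computed from each other in polynomial time.
\end{proposition}

\begin{proof}
Let $e=\{u,v\}$ with $u<v$.
For each $j$, the polynomial $\sum_ic_i[i,j]_e$ is a multiple of $g$, and $h_e$ is a linear combination of these $t$ multiples.
The one with $j=0$ depends only on $u$.
The same holds with the roles of $u$ and $v$ exchanged.
Given a vertex cover of size $\nu$, we choose for each edge an endpoint in the cover and obtain a representation of weight at most $(t-1)|E|+\nu$.

Conversely, let $T$ be a finite set of multiples, of arbitrary generators, with $f_G\in\spn T$.
Let $q_v$ be the word $[p]$ with $p_v=1$ and all other coordinates $0$, and let $z_e=[1,1]_e$.
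We call the words $q_v$ and the words $[i,i]_e$ with $i\ge1$ \emph{marked}.
The tuples of two distinct marked words differ in at least two coordinates, unless the words are $q_v$ and $z_e$ with $v\in e$.
By Lemma~\ref{lem:separate}, a multiple therefore contains either at most one marked word, or exactly two that form such a pair.

Each word $[i,i]_e$ with $i\ge2$ has the nonzero coefficient $\lambda^{\chi(e)}c_i^2$ in $f_G$.
This accounts for $(t-2)|E|$ elements of $T$ that contain no $q_v$ and no $z_e$.
Now form a multigraph $\Gamma$ whose vertices are the words $q_v$ and $z_e$.
Each element of $T$ containing two of them gives an edge, and each element containing only one gives a loop.
A component of $\Gamma$ has at least as many edges and loops as vertices, unless it is a tree, in which case it has one fewer.
If $\beta$ is the number of tree components, we get
\begin{equation}\label{eq:count}
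 |T|\ge(t-2)|E|+|V|+|E|-\beta=(t-1)|E|+|V|-\beta .
\end{equation}

We claim that every tree component $S$ contains a word $q_v$ such that
\begin{equation}\label{eq:star}
 z_e\in S\ \text{ or }\ q_u\in S\qquad\text{for every edge } e=\{u,v\} \text{ at } v.
\end{equation}
The set $V_S=\{v: q_v\in S\}$ is empty or induces a connected subgraph of $G$.
If it contains a vertex together with all its neighbors, we are done.
Assume that it does not.
If $V_S$ contains two adjacent inner vertices, then it contains nothing else.
Otherwise, $V_S$ lies in the closed neighborhood of an original vertex.
If $V_S$ is empty, then $S$ is a single word $z_e$.
In all cases, $|S|\le10$, and the at most six edges $e$ with $\supp(h_e)\cap S\ne\emptyset$ have distinct colors.

Define a linear functional $\varphi$ on $\QX$ as follows.
It is $0$ on all words outside $S$ and $1$ on one chosen word of $S$.
Its remaining values are obtained by moving along the tree and requiring that $\varphi$ vanish on the multiple belonging to each edge.
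These values are nonzero elements of $\Theta$.
Every element of $T$ that meets $S$ is an edge of the tree, so $\varphi$ vanishes on $T$.
Consequently,
\[
 0=\varphi(f_G)=\sum_{e\in E}\lambda^{\chi(e)}\varphi(h_e),
 \qquad
 \varphi(h_e)=c_1\varphi(q_u)+c_1\varphi(q_v)+c_1^2\varphi(z_e)\in\Omega ,
\]
where $e=\{u,v\}$.
Edges with $\varphi(h_e)\neq0$ have distinct colors, so the choice of $\lambda$ forces $\varphi(h_e)=0$ for all $e$.
Hence $S$ never contains exactly one of $q_u,q_v,z_e$.
It follows that $V_S\ne\emptyset$ and that every $v\in V_S$ satisfies~\eqref{eq:star}.
This proves the claim.

Choose one vertex with property~\eqref{eq:star} from each tree component.
If two chosen vertices were joined by an edge $e$, then $z_e$ would lie in both components.
So the $\beta$ chosen vertices are independent in $G$.
Their complement is a vertex cover, and by~\eqref{eq:count} it has size at most $|T|-(t-1)|E|$.
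It can be read off from $\Gamma$ in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
It remains to treat the case $t\ge2$.
The polynomial $f_G$ can be computed from $H$ in polynomial time.
After multiplication by a fixed integer, its coefficients are integers of absolute value $O(|E|)$.
By Proposition~\ref{prop:cover} and~\eqref{eq:poljak},
\[
 w_F(f_G)=(3t-2)|E(H)|+\tau(H).
\]
So, for $\nu\le|V(H)|$, the question whether $\tau(H)\le\nu$ reduces to $\SCR(F)$ with $N=(3t-2)|E(H)|+\nu$.
Here $|E|\le N=O(|V(H)|)$.
With Proposition~\ref{prop:upper} and Section~\ref{sec:hard}, this gives the first two statements.

For the third, the vertex cover $V$ supplies an initial representation of $f_G$.
Since $|E(H)|\le3\tau(H)$, we have $w_F(f_G)\le(9t-5)\tau(H)$.
A representation of weight at most $(1+\eta)w_F(f_G)$ thus yields a vertex cover of $H$ of size at most $(1+(9t-5)\eta)\tau(H)$.
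For small $\eta$, this cannot be done in polynomial time unless $\PP=\NP$.
\end{proof}

\begin{example}
The six generators for the Moore--Penrose inverse in~\cite[Ex.~3.13]{HV24} give an \NP-complete problem.
So does each of the single generators $xy-yx$, $xy-1$ and $x^2-x$ in $\QQ\langle x,y\rangle$.
This is consistent with the optimality of linear programming for pure difference binomials in~\cite[Sec.~4.5]{HV24}, which requires $f$ to be such a binomial as well and holds up to a signature bound.
\end{example}

\section{Complexity in the commutative setting}

Let $R=\QQ[x_1^{\pm1},\dots,x_k^{\pm1}]$.
Two elements of $R$ are \emph{associate} if they differ by a factor $\gamma x^a$ with $\gamma\in\QQ\setminus\{0\}$ and $a\in\ZZ^k$.

\begin{definition}
A set $F\subseteq R$ is \emph{elementary} if there are $g\in R$ and a binomial $b\in R$ such that every element of $F$ is associate to $g$ or to $gb$.
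\end{definition}

\begin{theorem}\label{thm:comm}
Let $F\subseteq\QQ[X]$ be a finite set of nonzero polynomials.
If $F$ is elementary, then $\SCR(F)$ is in \PP.
Otherwise, $\SCR(F)$ is \NP-complete and, under ETH, cannot be solved in time $2^{o(N)}|f|^{O(1)}$.
\end{theorem}

\begin{example}
In $\QQ[x]$, the problem is in \PP{} for $\{1,x-1\}$, but \NP-complete for $\{x-1,x+1\}$ and for $\{1,x^2+x+1\}$.
All three sets generate the unit ideal.
\end{example}

We first treat elementary sets.
For all other sets, we show that sparse representations detect codewords of minimal support in a linear code attached to $F$.
We then construct enough such codewords to encode Boolean assignments.

\subsection{Elementary generators}

\begin{proposition}\label{prop:easy}
If $F\subseteq\QQ[X]$ is elementary, then $\SCR(F)$ is in \PP.
\end{proposition}

\begin{proof}
We may take $b=1-\gamma x^v$.
Compute $h=f/g\in R$, and reject if $g$ does not divide $f$.
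By Lemma~\ref{lem:order}, only multiples of degree at most $\deg(f)+Nd$ matter.
There are polynomially many of them, as $k$ is fixed.
After division by $g$ and by scalars, each has the form $x^a$ or $x^a-\gamma x^{a+v}$.

Consider the graph on the monomials occurring in these quotients or in $h$.
Its edges are the quotients of the second form, and we mark the vertices that are quotients of the first form.
This graph is a disjoint union of paths.
By rescaling the monomials along each path, we may assume that each edge is the difference of its endpoints.

The edges of a subpath $P$ with $p\geq1$ vertices span the vectors on $P$ with coefficient sum $0$.
Together with one marked vertex, they span all vectors on $P$.
Give $P$ the cost $p-1$ if the coefficients of $h$ on $P$ sum to $0$.
Otherwise, give it the cost $p$ if it has a marked vertex, and the cost $\infty$ if it has none.
A partition of the vertices into subpaths of finite total cost gives a representation of weight at most that cost.
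Conversely, the edges used by a representation define a partition whose cost is at most its weight.
A cheapest partition is found by dynamic programming along each path.
\end{proof}

\subsection{Translation into a linear code}\label{sec:code}

From now on, $F$ is not elementary.
For $f\in R$, define $\hat w_F(f)$ like $w_F(f)$, but allow all multiples $x^af_i$ with $a\in\ZZ^k$.
The ordering statement of Lemma~\ref{lem:order} remains valid.
So, if all exponents in $f$ are at least $-M_0$, where $M_0\ge0$, then
\[
 \hat w_F(f)\le N\iff w_F\bigl((x_1\cdots x_k)^{M_0+Nd}f\bigr)\le N .
\]
It therefore suffices to prove hardness for $\hat w_F$.

The function $\hat w_F$ does not change if we replace generators by associates and delete repetitions.
Since $\hat w_{gF}(gf)=\hat w_F(f)$, we can also divide the generators by their greatest common divisor.
Next, choose associates with integer coefficients and nonzero constant coefficient, and let $Z\subseteq\ZZ^k$ be the group generated by all their exponent vectors.
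Every multiple is supported in one coset of $Z$.
Hence an element of the Laurent polynomial ring $\QQ[Z]$ has the same least weight over $\QQ[Z]$ as over $R$, and we can replace $R$ by $\QQ[Z]$.
Each of these steps is a polynomial-time reduction that preserves $N$, and $F$ stays non-elementary.
We may thus assume that
\begin{itemize}
\item the generators are pairwise non-associate, with greatest common divisor $1$;
\item they have integer coefficients and nonzero constant coefficients;
\item their exponent vectors generate $\ZZ^k$.
\end{itemize}
In particular, $r\ge2$ and $k\ge1$.
Let $\rho\ge1$ be an integer bounding the absolute values of all exponents in $F$.

The elements of $D=\ZZ^k\times\{1,\dots,r\}$ are called \emph{positions}.
The position $\delta=(a,i)$ has \emph{height} $a_1$ and \emph{track} $i$, and we attach to it the multiple $\mu_\delta=x^{-a}f_i$.
For $u\in R^r$, the entry $u(a,i)$ is the coefficient of $x^a$ in $u_i$.
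We say that $u$ \emph{contains} the positions in its support $\supp(u)\subseteq D$, and we write $\one_\delta$ for the unit vector at $\delta$.
Multiplication by a Laurent monomial translates positions.

A \emph{codeword} is an element of
\[
 C=\{c(h):h\in R\},\qquad c(h)=(hf_1,\dots,hf_r).
\]
Let $\langle h,p\rangle$ be the constant coefficient of $hp$.
Then the entry of $c(h)$ at $\delta$ is $\langle h,\mu_\delta\rangle$.
A \emph{circuit} is a nonzero codeword of inclusion-minimal support.
Equivalently, every codeword supported inside its support is proportional to it.

Since $R$ is factorial and the generators have no common factor, $u\in R^r$ is a codeword if and only if $u_if_j=u_jf_i$ for all $i,j$.
With $f_i=\sum_bf_{i,b}x^b$, this says that $u$ satisfies the \emph{checks}
\begin{equation}\label{eq:check}
 \sum_b f_{j,b}\,u(a-b,i)=\sum_b f_{i,b}\,u(a-b,j)\qquad(a\in\ZZ^k,\ i<j).
\end{equation}
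Each position occurs in boundedly many checks, and heights within one check differ by at most $2\rho$.
Replacing each $u(\delta)$ by $\mu_\delta$ turns~\eqref{eq:check} into an identity in $R$.

\begin{proposition}\label{prop:reduce}
Let $\Phi\subseteq C$ be a nonzero finite-dimensional subspace, given by a basis, and let $A$ be the union of the supports of its elements.
In polynomial time, one can compute $f\in R$ and $N=O(|A|)$ such that $\hat w_F(f)\le N$ if and only if $\Phi$ contains a circuit.
\end{proposition}

\begin{proof}
Let $B$ consist of $A$ and all positions that share a check with an element of $A$.
Put $W=\spn\{\mu_\delta:\delta\in B\}$ and $m=\dim W=O(|A|)$.
A codeword $c(h)$ supported in $A$ defines the functional $\langle h,\cdot\rangle$ on $W$ and is determined by it.
Conversely, let $\xi$ be a functional on $W$ with $\xi(\mu_\delta)=0$ for $\delta\in B\setminus A$.
The vector with entries $\xi(\mu_\delta)$ on $A$ and $0$ elsewhere satisfies all checks, so it is a codeword.
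We can therefore identify these functionals with the codewords supported in $A$.

Let $U\subseteq W$ be the common kernel of $\Phi$.
Then $\dim U=m-\dim\Phi$, and $\Phi$ is the annihilator of $U$ in the dual of $W$.
We claim that $U$ lies in the span of fewer than $m$ multiples if and only if $\Phi$ contains a circuit.

Let $c\in\Phi$ be a circuit.
A functional on $W$ that vanishes on all $\mu_\delta$ with $\delta\in B\setminus\supp(c)$ is a codeword supported in $\supp(c)$, and so it is proportional to $c$.
Hence these multiples span the kernel of $c$, which has dimension $m-1$ and contains $U$.

Conversely, let $U\subseteq\spn T$ for a set $T$ of fewer than $m$ multiples, which need not lie in $W$.
Then $\dim(\spn T/U)<\dim\Phi$, so some nonzero $c(h)\in\Phi$ satisfies $\langle h,T\rangle=0$.
Choose a circuit $c(h')$ supported in $\supp(c(h))$.
Then $\langle h',T\rangle=0$, and hence $\langle h',U\rangle=0$.
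As $c(h')$ is supported in $A$, it lies in $\Phi$.
This proves the claim.

It remains to replace $U$ by one polynomial.
Compute a basis $p_1,\dots,p_n$ of $U$ with integer coefficients.
Let $Q$ be the largest sum of absolute values of coefficients among the $p_j$ and the generators.
Set
\[
 M=Q^m+1,\qquad f=\sum_{j=1}^nM^jp_j\in U,\qquad N=m-1 .
\]
Let $T$ be a linearly independent set of at most $N$ multiples, and assume that some $p_j$ is not in $\spn T$.
Then there are $|T|+1$ monomials such that the determinant $\Delta(p)$, formed from the coefficients of $T$ and $p$ at these monomials, is nonzero for $p=p_j$.
All the numbers $\Delta(p_1),\dots,\Delta(p_n)$ are integers of absolute value at most $Q^m<M$.
Thus $\Delta(f)=\sum_jM^j\Delta(p_j)\ne0$, and $f\notin\spn T$.
So $f\in\spn T$ is equivalent to $U\subseteq\spn T$, and the result follows from the claim.
\end{proof}

\subsection{Connectivity of the code}

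Write $\bar u$ for the class of $u\in R^r$ in $R^r/C$.
The codewords are the linear relations among the vectors $\bar\one_\delta$.
For $E\subseteq D$, let $V(E)$ be the span of the $\bar\one_\delta$ with $\delta\in E$.

In any family of vectors, call two members \emph{connected} if they coincide or occur together in a linear relation of minimal support.
This is an equivalence relation, and the span of the family is the direct sum of the spans of its classes~\cite[Ch.~4]{Oxl11}.
These facts carry over from finite to infinite families, as every relation is finite.
We say that two positions are \emph{connected in $E$} if they are connected in the family $(\bar\one_\delta)_{\delta\in E}$.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item If a circuit contains positions below and above an interval of $2\rho$ consecutive heights, then it contains a position with height in that interval.
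\item There is an integer $\kappa\ge0$ such that any two positions with heights in an interval $[p,q]$ are connected in the set of all positions with heights in $[p-\kappa,q+\kappa]$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the circuit missed the interval, then its part below the interval would satisfy all checks.
This contradicts minimality and proves the first statement.

Each $c(x^a)$ is a circuit.
Indeed, if $h\ne0$ and $\supp(hf_1)\subseteq\supp(x^af_1)$, then comparing lexicographically largest and smallest exponents shows that $h$ is proportional to $x^a$.
The circuit $c(x^a)$ contains $(a,i)$ for all $i$, and it meets $c(x^{a+b})$ for every exponent vector $b$ of a generator.
These vectors $b$ generate $\ZZ^k$.
So a position is connected to each position obtained from it by changing the track, or by changing one coordinate by $1$, through a translate of one of finitely many finite sequences of circuits.
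Any two positions with heights in $[p,q]$ are joined by such steps without leaving these heights.
This proves the second statement.
\end{proof}

A \emph{bypass} for track $i$ is a circuit that does not contain $(0,i)$, but contains a position of height less than $-\kappa$ and one of height greater than $\kappa$.
The next lemma is where elementary and non-elementary sets behave differently.

\begin{lemma}\label{lem:bypass}
If a codeword contains a position of height $p$, then it contains a position of height $p$ or $p-1$ whose track has a bypass.
\end{lemma}

\begin{proof}
There is nothing to prove unless some track $i$ has no bypass.
By Lemma~\ref{lem:local}, some circuit contains positions of heights less than $-\kappa$ and greater than $\kappa$.
If $k\ge2$, then its product with a large power of $x_2$ is a bypass.
Hence $k=1$.

By Lemma~\ref{lem:local}, the positions of height less than $-\kappa$ lie in one class $E_-$ of $D\setminus\{(0,i)\}$.
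Let $E_+$ be the union of the other classes.
As there is no bypass, $E_+$ contains all positions of height greater than $\kappa$.
For large $n$, let $P$ be the space of all $h$ with exponents in $[-n,n]$ such that $c(h)$ vanishes at $(0,i)$.
Then $\dim P\ge2n$.
For $h\in P$, the parts of $c(h)$ in $E_-$ and $E_+$ are codewords $c(h_-)$ and $c(h_+)$.
Comparing extreme exponents shows that $h_\pm\in P$.
So $P=P_-\oplus P_+$, where $c(P_\pm)$ is supported in $E_\pm$.

Fix a track $j$, and let $\omega_j$ be the difference between the largest and smallest exponents of $f_j$.
The exponents of the polynomials in $Pf_j$ lie in an interval $J\ni0$ of $2n+1+\omega_j$ integers.
Let $J_\pm=\{a\in J:(a,j)\in E_\pm\}$.
For large $n$, each of $J_-$ and $J_+$ contains $\omega_j$ consecutive integers, and the corresponding monomials form a basis of $R/(f_j)$.
The elements of $(f_j)$ with exponents in $J_\pm$ thus form a space of dimension $|J_\pm|-\omega_j$.
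It follows that
\[
 2n\le\dim P_-+\dim P_+\le|J_-|+|J_+|-2\omega_j=
 \begin{cases}2n-\omega_j&\text{if } j=i,\\ 2n+1-\omega_j&\text{if } j\ne i.\end{cases}
\]
So $f_i$ is constant, and $\omega_j\le1$ for all $j$.

The other generators are not associate to $f_i$, so they are binomials with exponents $\{0,1\}$ or $\{-1,0\}$.
Their tracks have bypasses, since we have just shown that a track without one belongs to a constant.
As $F$ is not elementary, there are two such generators $f_j$ and $f_l$.
They are not associate, so
$f_i=\gamma x_1^af_j+\gamma'x_1^{a'}f_l$ with $\gamma,\gamma'\in\QQ$ and $a,a'\in\{0,1\}$.
A codeword containing $(p,i)$ therefore contains $(p-a,j)$ or $(p-a',l)$.
\end{proof}

Next, we discard positions until a single one joins the low heights to the high heights.
Put $\kappa'=\kappa+\rho$.
Fix positions $\delta_-$ of height less than $-\kappa'-\kappa$ and $\delta_+$ of height greater than $\kappa'+\kappa$.

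\begin{lemma}\label{lem:joint}
There are disjoint sets $E_-,E_+\subseteq D$, a position $e\notin E_-\cup E_+$ and a circuit $u_-+\one_e+u_+$ such that
\begin{enumerate}
\item $E_-$ contains all positions of height less than $-\kappa'$, and $E_+$ contains all positions of height greater than $\kappa'$;
\item $V(E_-)\cap V(E_+)=0$;
\item $\delta_-\in\supp(u_-)\subseteq E_-$ and $\delta_+\in\supp(u_+)\subseteq E_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D_0$ be the set of positions with height outside $[-\rho,\rho]$.
By Lemma~\ref{lem:local}, all positions of height less than $-\kappa'$ are connected to $\delta_-$ in $D_0$, and all those of height greater than $\kappa'$ are connected to $\delta_+$ in $D_0$.
By the same lemma, $\delta_-$ and $\delta_+$ lie in a common circuit, but are not connected in $D_0$.
Add the positions of this circuit to $D_0$ one at a time.
Let $e$ be the first one whose addition connects $\delta_-$ and $\delta_+$, and let $D_1$ be the set just before that step.
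Take for $E_-$ the class of $\delta_-$ in $D_1$, and put $E_+=D_1\setminus E_-$.
A circuit in $D_1\cup\{e\}$ through $\delta_-$ and $\delta_+$ must contain $e$, and we scale it to have entry $1$ there.
\end{proof}

\subsection{Constructing many circuits}

We keep the data of Lemma~\ref{lem:joint} and put $s_\pm=\bar u_\pm$, so that $\bar\one_e=-s_--s_+$.
The supports of $u_-$ and $u_+$ are proper subsets of the support of a circuit.
Each of them therefore indexes a linearly independent family.

Let $\sigma=x_1^L$ for an integer $L>2\kappa'$, and put $E=E_+\cap\sigma E_-$.
This set contains all positions with height strictly between $\kappa'$ and $L-\kappa'$.
We take $L$ so large that $u_+$ and $\sigma u_-$ are supported in $E$.

\begin{definition}
A \emph{link} is a triple $(y,\ell,y')$, with $y,y'\in\QQ$ and $\ell\in R^r$ supported in $E$, such that $\bar\ell=ys_++y'\sigma s_-$.
It is \emph{good} if $yy'\ne0$ and its support is minimal among nonzero links, where $y$ and $y'$ count as two further entries.
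\end{definition}

Up to the signs of $y$ and $y'$, the links are the linear relations of the family $\mathcal L$ that consists of the vectors $\bar\one_\delta$, $\delta\in E$, and two further members $s_+$ and $\sigma s_-$.
The \emph{chain} of a sequence of links $(y_j,\ell_j,y_{j+1})$, $0\le j<p$, is
\begin{equation}\label{eq:chain}
 y_0u_-+\sum_{j=0}^{p}y_j\sigma^j\one_e+\sum_{j=0}^{p-1}\sigma^j\ell_j+y_p\sigma^pu_+ .
\end{equation}

\begin{lemma}\label{lem:chain}
Every chain is a codeword.
If $y_0y_p\ne0$, then it is a circuit if and only if all its links are good.
\end{lemma}

\begin{proof}
The class of~\eqref{eq:chain} in $R^r/C$ is zero by the definition of a link and $\bar\one_e=-s_--s_+$.

We have $E_-\subseteq\sigma E_-$ and $\sigma E_+\subseteq E_+$.
So, for $0\le j\le p$, the first $j+1$ of the sets
\[
 E_-,\ E,\ \sigma E,\ \dots,\ \sigma^{p-1}E,\ \sigma^pE_+
\]
lie in $\sigma^jE_-$, and the others lie in $\sigma^jE_+$.
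By Lemma~\ref{lem:joint}, these sets are pairwise disjoint, contain none of $e,\sigma e,\dots,\sigma^pe$, and their spans form a direct sum.

Let $c$ be the chain~\eqref{eq:chain}, and let $c'$ be a codeword supported in $\supp(c)$.
Denote the entry of $c'$ at $\sigma^je$ by $y'_j$, and its parts in the sets above by $u'_-$, $\sigma^j\ell'_j$ and $\sigma^pu'_+$.
Then
\[
 0=(\bar u'_--y'_0s_-)+\sum_{j=0}^{p-1}\sigma^j(\bar\ell'_j-y'_js_+-y'_{j+1}\sigma s_-)+\sigma^p(\bar u'_+-y'_ps_+),
\]
and each summand vanishes by directness.
So each $(y'_j,\ell'_j,y'_{j+1})$ is a link.
Linear independence on $\supp(u_\pm)$ gives $u'_-=y'_0u_-$ and $u'_+=y'_pu_+$.
If all links of $c$ are good, then each link of $c'$ is a scalar times the corresponding link of $c$.
These scalars agree because all $y_j$ are nonzero.
Hence $c$ is a circuit.

Conversely, let $c$ be a circuit with $y_0y_p\ne0$.
If some $y_j$ were $0$, then replacing the links with index at least $j$ by zero would give a nonzero chain of smaller support.
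So all $y_j$ are nonzero.
Suppose that link $j$ is not good.
Then its support contains that of a link not proportional to it, and hence that of a nonzero link $(0,\ell',y')$.
Replace link $j$ by this link, replace the earlier links by zero, and multiply the later links by $y'/y_{j+1}$.
The resulting chain is nonzero and supported in $\supp(c)\setminus\{e\}$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:two}
For sufficiently large $L$, there are two distinct good links $(1,\ell,\gamma)$ and $(1,\ell',\gamma')$.
\end{lemma}

\begin{proof}
The links $(1,u_+,0)$ and $(0,\sigma u_-,1)$ have minimal support.
In $\mathcal L$, they connect $s_+$ to $\delta_+$ and $\sigma s_-$ to $\sigma\delta_-$.
For large $L$, the positions $\delta_+$ and $\sigma\delta_-$ are connected in $E$ by Lemma~\ref{lem:local}.
So $s_+$ and $\sigma s_-$ are connected in $\mathcal L$, which means that there is a good link $(1,\ell,\gamma)$.

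By Lemma~\ref{lem:chain}, the chain of this one link is a circuit containing $e$ and $\sigma e$.
For large $L$, Lemmas~\ref{lem:local} and~\ref{lem:bypass} show that it contains a position $\delta=(a,i)$ such that $|a_1-L/2|\le2\rho+1$ and track $i$ has a bypass.
Fix, independently of $L$, one bypass for each track that has one.
Let $b$ be $x^a$ times the bypass for track $i$, so that $b$ does not contain $\delta$.
If $L$ is large enough, then
\begin{itemize}
\item $\delta$ lies in $\supp(\ell)$, but not in $\supp(u_+)\cup\supp(\sigma u_-)$;
\item all heights in $b$ lie strictly between $\kappa'+\kappa$ and $L-\kappa'-\kappa$;
\item $\delta_+$ has height less than $a_1-\kappa$, and $\sigma\delta_-$ has height greater than $a_1+\kappa$.
\end{itemize}
The circuit $b$ contains a position of height less than $a_1-\kappa$.
By Lemma~\ref{lem:local}, this position is connected to $\delta_+$ using only heights strictly between $\kappa'$ and $a_1$.
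Likewise, a position of $b$ is connected to $\sigma\delta_-$ using only heights strictly between $a_1$ and $L-\kappa'$.
Thus $s_+$ and $\sigma s_-$ remain connected after $\delta$ is deleted from $\mathcal L$.
This gives a good link $(1,\ell',\gamma')$ with $\delta\notin\supp(\ell')$.
\end{proof}

Using these two links in either order multiplies the entry $y_j$ by the same factor $\gamma\gamma'$.
We can therefore exchange them without affecting the rest of a chain.

\begin{proposition}\label{prop:switch}
There is a finite set $\Lambda\subseteq\QQ$ containing $0$ and $1$ with the following property.
In time polynomial in $n$, one can compute codewords $c_0,\dots,c_n$, containing $O(n)$ positions in total, such that
\begin{enumerate}
\item $c_1,\dots,c_n$ are nonzero and have pairwise disjoint supports;
\item $c_0+\sum_{j=1}^nz_jc_j$ is nonzero for all $z_j\in\QQ$, and it is a circuit if and only if all $z_j$ lie in $\Lambda$.
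\end{enumerate}
\end{proposition}

\begin{proof}
Fix $L$ and links $\pi=(1,\ell,\gamma)$ and $\pi'=(1,\ell',\gamma')$ as in Lemma~\ref{lem:two}.
They depend only on $F$.
For $z\in\QQ$, consider the pair of links
\begin{equation}\label{eq:pair}
 (1-z)\pi+z\pi',\qquad (1-z)\gamma\,\pi'+z\gamma'\,\pi .
\end{equation}
The first starts with $1$ and the second ends with $\gamma\gamma'$.
The last entry of the first and the first entry of the second both equal $(1-z)\gamma+z\gamma'$.
Let $\Lambda$ be the set of $z$ for which both links are good.
It contains $0$ and $1$.
For distinct $z$, the first links in~\eqref{eq:pair} are not proportional, and all of them are supported in one finite set.
A good link is determined up to a scalar by its support, so $\Lambda$ is finite.

Given $z_1,\dots,z_n$, form the chain of $2n$ links whose $j$th pair is~\eqref{eq:pair} with $z=z_j$, multiplied by $(\gamma\gamma')^{j-1}$.
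This chain has the form $c_0+\sum_jz_jc_j$ with codewords $c_j$.
For $j\ge1$, the codeword $c_j$ is nonzero because $\pi\ne\pi'$, and it is supported in
\[
 \sigma^{2j-2}E\cup\{\sigma^{2j-1}e\}\cup\sigma^{2j-1}E .
\]
These sets are pairwise disjoint.
The codewords have $O(n)$ nonzero entries in total, each of bit size $O(n)$.
Since $y_0=1$ and $y_{2n}=(\gamma\gamma')^n\neq0$, the second statement follows from Lemma~\ref{lem:chain}.
\end{proof}

\subsection{Completing the reduction}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
By Propositions~\ref{prop:upper} and~\ref{prop:easy}, only the lower bounds remain.
It suffices to prove them for $\hat w_F$, under the assumptions of Section~\ref{sec:code}.

Take an instance of positive 1-in-3-SAT with $n$ variables, each of which occurs in a triple.
Let $\Lambda$ and $c_0,\dots,c_n$ be as in Proposition~\ref{prop:switch}, and let $\alpha<\beta$ be the two smallest elements of $\Lambda$.
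Three elements of $\Lambda$ have sum $2\alpha+\beta$ exactly when two of them are $\alpha$ and one is $\beta$.
Define
\[
 \Phi=\Bigl\{\sum_{j=0}^nz_jc_j \;:\; z_i+z_j+z_l=(2\alpha+\beta)z_0\ \text{ for every triple }(i,j,l)\Bigr\}.
\]
This space is nonzero, since we can take $z_0=1$ and $z_1=\dots=z_n=(2\alpha+\beta)/3$.

An element of $\Phi$ with $z_0=0$ is not a circuit.
Indeed, as $c_1,\dots,c_n$ have disjoint supports, a circuit of this form would have exactly one nonzero $z_j$, which violates the equation of a triple containing $j$.
By Proposition~\ref{prop:switch}, $\Phi$ therefore contains a circuit if and only if the equations have a solution with $z_0=1$ and $z_1,\dots,z_n\in\Lambda$.
Reading $\beta$ as true and $\alpha$ as false, these solutions are exactly the satisfying assignments.

Proposition~\ref{prop:reduce} now produces, in polynomial time, an equivalent instance $(f,N)$ with $N=O(n)$.
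Both lower bounds follow from Section~\ref{sec:hard}.
\end{proof}

\begin{remark}
The polynomial $f$ built in Proposition~\ref{prop:reduce} can have exponentially large coefficients.
In contrast to Theorem~\ref{thm:free}, Theorem~\ref{thm:comm} therefore makes no claim about inputs with small coefficients.
It also makes no claim about approximation.
\end{remark}

\end{document}
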